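\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cN}{\mathcal{N}}

\title{Sharp lower bounds on solver refinement for posterior error control in Bayesian inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\citet{CCDFM} control the numerical error in a Bayesian inverse problem by running the solver at tolerance $b\sigma/(m\rho(0))$, for $m$ observations with noise density $\rho$, noise level $\sigma$ and error budget $b$. We determine how far this can be relaxed by any adaptive, randomized algorithm that knows the solver only through its error bound. The algorithm must return one posterior draw with total variation error at most $b$, on average over the data. We count the parameter values at which it requests a tolerance finer than $K$; coarser calls are free. For any atomless prior and any positive, bounded, continuous density of additive noise, we give matching lower and upper bounds on the minimax expected count. For independent, symmetric, unimodal errors with Lipschitz score, and tolerances in the maximum norm, the count at $K=xK_*$ tends to $2\sinh x$ as $m\to\infty$ and $b\to0$. The critical tolerance $K_*$ is given by a distortion--rate function. It is asymptotic to $\sigma/\sqrt{2Im\log(1/b)}$ when $\log(1/b)=o(m)$, where $I$ is the Fisher information of $\rho$, and it equals $\sigma/(2\rho(0)m)$ for all $b\le2^{-m}$, including exact sampling.
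\end{abstract}

\section{Introduction}\label{sec:intro}

In a Bayesian inverse problem we infer a parameter $\theta$, possibly a function, from data such as
$$
y_i=G_i(\theta)+\sigma\zeta_i,\qquad \zeta_i\sim\rho,\qquad i=1,\ldots,m .
$$
The Forward Map (FM) $G$, in which we include the observation operator, is available only through a numerical solver. The user has to choose the tolerance $K$ of that solver.

\citet{CCD} proposed to base this choice on the Bayes factor between the numerical and the exact model. Building on \citet{CCM}, \citet[theorem 4.2]{CCDFM} bound the expected absolute deviation of that factor from 1 (the EABF) by $\rho(0)mK/\sigma$, plus a term for prior truncation. Without truncation, an error budget $b$ leads to the rule
\begin{equation}\label{eqn:rule}
K<\frac{\sigma}{m}\,\frac{b}{\rho(0)} .
\end{equation}
At every $\theta$ visited, the solver is refined until an after the fact error estimate meets (\ref{eqn:rule}). \citet{Daza} apply this procedure to an evolution PDE.

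The rule can be wasteful in two ways. First, for Gaussian noise $m$ may be replaced by $\sqrt m$. This is routine, and we recall it in section~\ref{sec:examples}. Second, the rule imposes the same tolerance on every evaluation, although the solver can be refined on demand. An algorithm could use the data, its earlier solves and its own random numbers to decide when precision is needed. In this paper we find the most that any such algorithm can gain.

\subsection{The critical tolerance}

Suppose that an algorithm must return a posterior draw whose total variation (TV) error, averaged over the data, is at most $b$, for every FM and every solver that respects its error bound. Let $\cN(K,b)$ be the least possible worst case expected number of parameter values at which it runs the solver finer than $K$. Coarser calls are not counted.

Take an atomless prior and measure solver errors in the maximum norm. Let $\rho$ be symmetric and unimodal, with Lipschitz score $s=-\rho'/\rho$. Put $S=s(\zeta_1)$, $I=ES^2$ and
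\begin{equation}\label{eqn:D}
D(\beta)=\inf_{\lambda>0}\frac{\beta+E\log\cosh(\lambda S)}{\lambda},
\qquad
K_*=\frac{\sigma}{m\,D\big(m^{-1}\log(1/b)\big)},
\end{equation}
with $D(\infty)=2\rho(0)$. We prove that, for each $x>0$,
\begin{equation}\label{eqn:main}
\cN(xK_*,b)\longrightarrow 2\sinh x\qquad\text{as } m\to\infty,\ b\to0,
\end{equation}
whatever the relative speed of $m$ and $b$. The two ends of the range are
$$
K_*\sim\frac{\sigma}{\sqrt{2Im\log(1/b)}}\quad\text{if }\log(1/b)=o(m),
\qquad
K_*=\frac{\sigma}{2\rho(0)m}\quad\text{if }0\le b\le2^{-m}.
$$
So the factor $b$ in (\ref{eqn:rule}) can be replaced by a logarithm, and the logarithm cannot be removed. The scale $\sigma/(m\rho(0))$ is the right one for exact sampling, and a budget $b\le2^{-m}$ buys nothing to leading order.

The threshold is not only a worst case phenomenon. Take any continuous FM, and any solver whose true error is at most $\alpha<1$ times the requested tolerance. On that very problem, every algorithm with the above guarantee goes finer than $xK_*$ with probability at least $1-e^{-(1-\alpha)x}-o(1)$.

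\subsection{Earlier work}

Stability bounds for the posterior obtained by substituting a fixed numerical FM go back to \citet{Stuart} and \citet{Sprungk}, and \citet{CL} give lower bounds. These results concern the substituted posterior and do not constrain other algorithms.

Postponing a precise evaluation until it is needed is an old idea. It underlies the squeeze and series methods \citep{Devroye}, the rejection sampler with adjustable precision of \citet{BDG}, and delayed acceptance \citep{CF}. \citet{KCW} and \citet{BDH} allow accept/reject decisions to be wrong with small probability. The sampler in our upper bound combines these ideas; what is new in it is the choice of the envelopes.

The closest lower bound we know is in the recent preprint \citet{Interval}. For finitely many weights known to lie in intervals, it characterizes the query costs under which rejection sampling is optimal among \emph{exact} samplers. Our formula for $b=0$ is a continuum counterpart of that principle. \citet{BP} find the number of proposals needed for approximate rejection sampling when the density ratio is known exactly, and \citet{PJ} prove lower bounds for convex optimization with an oracle like ours. Our contribution is the case $b>0$ with an inexact FM, and the sharp dependence on $m$ and $b$. The proofs use the cell by cell comparison of \citet{Assouad} and the random coding argument of \citet{Shannon}.

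Section~\ref{sec:setting} gives the setting. Section~\ref{sec:general} has the lower and upper bounds for general noise, and section~\ref{sec:tolerance} evaluates them. Examples follow in section~\ref{sec:examples}. Two auxiliary lemmas are proved in the appendix.

\section{Setting}\label{sec:setting}

Let $\Theta$ be a Polish space, for instance a separable Banach space, with a Borel prior $\pi$. We do not study prior truncation, but $\pi$ may itself be a truncated prior. Fix a norm $\|\cdot\|$ on $\R^m$. The following holds throughout.

\begin{assumption}\label{assp:1}
The data are $y=G(\theta)+\xi$, where $G:\Theta\to\R^m$ is continuous and $\xi$ is independent of $\theta$, with a known density $f$ that is positive, bounded and continuous.
\end{assumption}

Write $f_e(y)=f(y-e)$. The prior predictive density and the posterior are
$$
Z(y)=\int f(y-G(\theta))\,\pi(d\theta),\qquad
\Q_y(d\theta)=\frac{f(y-G(\theta))}{Z(y)}\,\pi(d\theta).
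$$

A \emph{solver} for $G$ is a family of continuous maps $G_t$, $t>0$, jointly measurable in $(t,\theta)$, such that
\begin{equation}\label{eqn:solver}
\|G_t(\theta)-G(\theta)\|\le t\qquad\text{for all }\theta\in\Theta .
\end{equation}
This is the global error bound of \citet{CCDFM}, indexed by the tolerance. A \emph{problem} is an FM together with a solver.

A \emph{sampler} knows $\pi$ and $f$, and receives $y$ and a random seed. It makes almost surely finitely many calls $(\theta,t)\mapsto G_t(\theta)$, each chosen measurably from all that it has seen. It then returns a point of $\Theta$, whose law given $y$ we call $\widehat\Q_y$. An MCMC run with the rule (\ref{eqn:rule}) is one example. The sampler is \emph{$b$-accurate} if, on every problem,
\begin{equation}\label{eqn:error}
\int\|\widehat\Q_y-\Q_y\|_{TV}\,Z(y)\,dy\le b ,
\end{equation}
where $\|\mu-\nu\|_{TV}=\sup_A|\mu(A)-\nu(A)|$. It is \emph{exact} if $b=0$. Like the EABF, (\ref{eqn:error}) is an average over the prior predictive law, but it measures the posterior error directly.

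Let $N(K)$ be the number of distinct $\theta$ at which the sampler makes a call with $t<K$, and define
$$
\cN(K,b)=\inf_{b\text{-accurate samplers}}\ \sup_{\text{problems}}\ E\,N(K).
$$
The expectation is over $y\sim Z$ and the seed.

Our bounds involve only the noise density and the norm. For $n\ge2$ let
\begin{align*}
V_n(K)&=\max_{\|e_1\|,\ldots,\|e_n\|\le K}\int\Big(\max_k f_{e_k}-\min_k f_{e_k}\Big)dy,\\
W_n(K)&=\min_{\|e_1\|,\ldots,\|e_n\|\le K}\int\min_k f_{e_k}\,dy .
\end{align*}
Both extrema are attained, since translation is continuous in $L^1$. By monotone convergence, $V_n(K)$ increases to
$$
V_\infty(K)=\int\Big(\max_{\|e\|\le K}f_e-\min_{\|e\|\le K}f_e\Big)dy .
$$
Note also that $\|f_e-f\|_{L^1}\le V_2(K)$ whenever $\|e\|\le K$.

\section{Bounds for general noise}\label{sec:general}

\subsection{The lower bound}

\begin{theorem}\label{teo:lower}
Let $\pi$ be atomless. Fix a problem with $\|G_t(\theta)-G(\theta)\|\le\alpha t$ for all $t$ and $\theta$, where $0\le\alpha<1$. Let $K>0$, $K'=(1-\alpha)K$ and $n\ge2$. Every $b$-accurate sampler satisfies the following.
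\begin{enumerate}
\item Over the problems whose solver agrees with $G_t$ for all $t\ge K$,
$$
\sup E\,N(K)\ge V_n(K')-2nb .
$$
\item On the given problem itself,
$$
P\big(N(K)=0\big)\le W_n(K')+(2n+1)b+\tfrac12V_2(K').
$$
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $e_1,\ldots,e_n$ of norm at most $K'$, and $\varepsilon>0$. Below, $o(1)$ refers to $\varepsilon\to0$ with everything else fixed.

\emph{The perturbed problems.} Every point of $\Theta$ lies in an open ball of prior mass less than $\varepsilon$ on which $G$ oscillates by at most $\varepsilon$. By separability and inner regularity there are disjoint, nonempty compact sets $A_1,\ldots,A_J$, each inside such a ball, whose union $A$ has $\pi(A)>1-\varepsilon$. Choose disjoint open sets $B_j\supset A_j$ inside the same balls, and continuous $\chi_j:\Theta\to[0,1]$ equal to 1 on $A_j$ and to 0 outside $B_j$. For $\omega\in\{1,\ldots,n\}^J$ put
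$$
G^\omega=G+\sum_j\chi_j\,e_{\omega_j}.
$$
Give $G^\omega$ the solver that returns $G_t$ for $t\ge K$ and $G^\omega$ for $t<K$. It satisfies (\ref{eqn:solver}), because $\alpha t+K'\le t$ for $t\ge K$.

Fix $y$ and drop it from the notation, so that $Z_\omega$, $\Q_\omega$ and $\widehat\Q_\omega$ refer to problem $\omega$. Let
$$
a_j(k)=\int_{A_j}f(y-G(\theta)-e_k)\,\pi(d\theta),\qquad
Z_{\omega,j}=\int_{\Theta\setminus B_j}f(y-G^\omega(\theta))\,\pi(d\theta).
$$
Then $Z_\omega\Q_\omega(A_j)=a_j(\omega_j)$. Let $q_{\omega,j}$ be the probability that some call with $t<K$ is made in $B_j$. With the same seed, runs on two problems that differ only in $\omega_j$ coincide until such a call. Hence $q_{\omega,j}$, like $Z_{\omega,j}$, does not depend on $\omega_j$. Moreover, changing $\omega_j$ changes $\widehat\Q_\omega(A_j)$ by at most $q_{\omega,j}$.

\emph{Using the accuracy.} Put $d_{\omega,j}=|Z_{\omega,j}\widehat\Q_\omega(A_j)-a_j(\omega_j)|$ and $\Delta_\omega=\max_j(Z_\omega-Z_{\omega,j})$. Then
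$$
\sum_jd_{\omega,j}\le2Z_\omega\|\widehat\Q_\omega-\Q_\omega\|_{TV}+\Delta_\omega .
$$
Since $\Delta_\omega\le\min\{\varepsilon\sup f,Z_\omega\}$, for every $r>0$ we have
$$
\int\Delta_\omega\,dy\le\varepsilon\,\sup f\cdot\mathrm{vol}\{\|y\|\le r\}+P\big(\|G(\theta)+\xi\|>r-K\big).
$$
So $\int\Delta_\omega\,dy=o(1)$, uniformly in $\omega$. Let $\omega^{j,k}$ be $\omega$ with its $j$th entry set to $k$, and let $\bar d_{\omega,j}=\sum_kd_{\omega^{j,k},j}$. Write $\mathrm{Av}$ for the uniform average over $\omega$. Then $\mathrm{Av}\,\bar d_{\omega,j}=n\,\mathrm{Av}\,d_{\omega,j}$, and (\ref{eqn:error}) gives
\begin{equation}\label{eqn:dsum}
\mathrm{Av}\int\sum_j\bar d_{\omega,j}\,dy\le2nb+o(1).
\end{equation}
Also, for any $\theta_j\in A_j$,
\begin{equation}\label{eqn:cell}
\int\big|a_j(k)-\pi(A_j)f_{e_k}(y-G(\theta_j))\big|\,dy\le\pi(A_j)\sup_{\|e\|\le\varepsilon}\|f_e-f\|_{L^1},
\end{equation}
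and the supremum is $o(1)$.

\emph{Part 1.} Comparing the values of $k$ that maximize and minimize $a_j(k)$ gives
$$
\max_ka_j(k)-\min_ka_j(k)\le Z_{\omega,j}\,q_{\omega,j}+\bar d_{\omega,j}.
$$
The $B_j$ are disjoint, so $\sum_jZ_{\omega,j}q_{\omega,j}\le Z_\omega E_\omega[N(K)\mid y]$. Sum over $j$, integrate in $y$ and average over $\omega$. By (\ref{eqn:dsum}) and (\ref{eqn:cell}),
$$
\int\Big(\max_kf_{e_k}-\min_kf_{e_k}\Big)dy\le\mathrm{Av}\,E_\omega N(K)+2nb+o(1).
$$
Choose the $e_k$ to attain $V_n(K')$ and let $\varepsilon\to0$.

\emph{Part 2.} Given $y$, let $\nu$ be the law of the output restricted to the event $N(K)=0$. It is the same for the given problem and for all $\omega$, and $\nu\le\widehat\Q_\omega$. Therefore
$$
Z_{\omega,j}\,\nu(A_j)\le\min_ka_j(k)+\bar d_{\omega,j}.
$$
We have $Z_\omega\nu(A)\le\sum_jZ_{\omega,j}\nu(A_j)+\Delta_\omega$. By (\ref{eqn:error}) we also have $\int Z_\omega\nu(\Theta\setminus A)\,dy\le\pi(\Theta\setminus A)+b$. With (\ref{eqn:dsum}) and (\ref{eqn:cell}), these give
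$$
\mathrm{Av}\int Z_\omega\,\nu(\Theta)\,dy\le\int\min_kf_{e_k}\,dy+(2n+1)b+o(1).
$$
Finally, $P(N(K)=0)=\int Z\,\nu(\Theta)\,dy$, and the TV distance between $Z$ and $Z_\omega$ is at most $V_2(K')/2$. Choose the $e_k$ to attain $W_n(K')$ and let $\varepsilon\to0$.
\end{proof}

\subsection{A sampler that matches it}

The $n$ errors that are worst for the lower bound also give envelopes that nearly contain the likelihood under every other error.

\begin{lemma}\label{lem:envelope}
Let $e_1,\ldots,e_n$ attain $V_n(K)$, and put $\ell=\min_kf_{e_k}$ and $u=\max_kf_{e_k}$. For every $e$ with $\|e\|\le K$,
$$
\int\big[(f_e-u)_++(\ell-f_e)_+\big]\,dy\le\frac{V_n(K)}{n}.
$$
\end{lemma}

\begin{proof}
Let $V'$ be the integral of the range of the $n+1$ functions $f_{e_1},\ldots,f_{e_n},f_e$. The left hand side equals $V'-V_n(K)$. Given $n+1\ge3$ numbers, delete each one in turn. Only the largest and the smallest can reduce the range, and the two reductions add up to at most the range. So the $n+1$ reduced ranges add up to at least $n$ times the full range. Integrating gives $nV'\le(n+1)V_n(K)$.
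\end{proof}

\begin{theorem}\label{teo:upper}
Let $\pi$ be any prior and let $K_1>\cdots>K_J>0$.
\begin{enumerate}
\item There is an exact sampler with $EN(K_j)\le V_\infty(K_j)$ for all $j$, on every problem.
\item Let $n_j\ge2$, $v_j=V_{n_j}(K_j)$, $\gamma=\sum_jv_j/n_j$ and $0<\delta\le1$. There is a $(2J\gamma/\delta)$-accurate sampler with $EN(K_j)\le(1+\delta)v_j$ for all $j$, on every problem.
\end{enumerate}
\end{theorem}

\begin{proof}
Continue the tolerances to a sequence $K_j\downarrow0$. In part 2, for $j\le J$, let $\ell_j,u_j$ be the envelopes of lemma~\ref{lem:envelope} for $K_j$ and $n_j$. In all other cases let $\ell_j=\min_{\|e\|\le K_j}f_e$ and $u_j=\max_{\|e\|\le K_j}f_e$.

Draw independent proposals $(\theta_i,U_i)$, with $\theta_i\sim\pi$ and $U_i$ uniform on $(0,\sup f)$. Test a proposal $(\theta,U)$ at levels $j=1,2,\ldots$ as follows. Compute $z=y-G_{K_j}(\theta)$. Accept if $U<\ell_j(z)$, reject if $U>u_j(z)$, and otherwise go to the next level. Return the first accepted $\theta_i$. Each test ends almost surely, because $f$ is continuous. The sampler stops almost surely, because $\ell_1>0$.

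Let $\tau$ be the first $i$ with $U_i<f(y-G(\theta_i))$. Given $y$, we have $\theta_\tau\sim\Q_y$ and $E[\tau\mid y]=\sup f/Z(y)$. By Wald's identity, for any measurable $B\subset\R^m\times\Theta\times(0,\sup f)$,
\begin{equation}\label{eqn:wald}
E\,\#\{i\le\tau:(y,\theta_i,U_i)\in B\}=\iiint1_B\,dy\,\pi(d\theta)\,dU .
\end{equation}
The factor $Z(y)$ has cancelled.

Let $N_j'$ be the number of proposals among the first $\tau$ whose test would go beyond level $j$. Such a proposal has $\ell_j(z)\le U\le u_j(z)$. So (\ref{eqn:wald}) gives $EN_j'\le\int(u_j-\ell_j)\,dy$. At level $j$ the exact likelihood is $f_e(z)$, where $e=G(\theta)-G_{K_j}(\theta)$ has norm at most $K_j$. In part 1 every decision therefore agrees with the exact test, the output is $\theta_\tau$, and $N(K_j)\le N_j'$. This proves part 1.

In part 2, a wrong decision at level $j\le J$ requires $f_e(z)\le U<\ell_j(z)$ or $u_j(z)<U<f_e(z)$. Let $F$ be the event that the test of one of the first $\tau$ proposals decides wrongly. For fixed $\theta$ the vector $e$ does not depend on $y$, so (\ref{eqn:wald}) and lemma~\ref{lem:envelope} give $P(F)\le\gamma$.

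Now add a cap. If, for some $j\le J$, the number of proposals taken beyond level $j$ is about to exceed $c_j=\delta v_j/\gamma$, stop and return a fixed point. Then $N(K_j)\le c_j$ always, and $N(K_j)\le N_j'$ outside $F$. Hence
$$
EN(K_j)\le v_j+c_j\gamma=(1+\delta)v_j .
$$
The output is $\theta_\tau$ unless $F$ occurs or some $N'_j$ exceeds $c_j$. By Markov's inequality, the probability of this is at most $\gamma+J\gamma/\delta\le2J\gamma/\delta$. This probability bounds the left hand side of (\ref{eqn:error}).
\end{proof}

Taking $\alpha=0$ in theorem~\ref{teo:lower} and $J=1$ in theorem~\ref{teo:upper} gives the following.

\begin{corollary}\label{cor:general}
Let $\pi$ be atomless. Then $\cN(K,0)=V_\infty(K)$. For $n\ge2$ and $0<\delta\le1$, writing $V_n=V_n(K)$,
$$
\cN\Big(K,\frac{\delta V_n}{2n}\Big)\ge(1-\delta)V_n
\qquad\text{and}\qquad
\cN\Big(K,\frac{2V_n}{\delta n}\Big)\le(1+\delta)V_n .
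$$
\end{corollary}

\subsection{Remarks on Theorems \ref{teo:lower} and \ref{teo:upper}}

\begin{itemize}
\item \textbf{What an error budget buys:} A sampler with budget $b$ works about as hard as an exact sampler that is told that the solver error is one of $n$ unfavorable vectors, where $n$ is of order $V_n/b$.

\item \textbf{Generality:} The bounds do not involve the prior, the dimension of $\Theta$ or the normalization constant. The lower bound holds near every continuous FM.

\item \textbf{Free calls:} Calls at tolerance $K$ or coarser are not counted. This strengthens the lower bound, which holds even if the whole map $G_K$ is known. It also means that the upper bound is not a bound on running time, since rejection from the prior may use very many coarse calls.
\end{itemize}

\section{The optimal tolerance}\label{sec:tolerance}

\subsection{Exact sampling}

We turn to the location-scale model of \citet{CCDFM}. We assume unimodality, which their evaluation of $\int|\rho'|$ as $2\rho(0)$ also needs.

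\begin{assumption}\label{assp:2}
The norm is the maximum norm and $f(y)=\prod_{i=1}^m\sigma^{-1}\rho(y_i/\sigma)$. The density $\rho$ is positive, continuous, symmetric, and nonincreasing on $[0,\infty)$.
\end{assumption}

\begin{theorem}\label{teo:exact}
With assumption~\ref{assp:2} and an atomless prior, for all $m$ and $K$,
$$
\cN(K,0)=\Big(1+\frac{2\rho(0)K}{\sigma}\Big)^m-P\Big(|\zeta|>\frac K\sigma\Big)^m,\qquad\zeta\sim\rho .
$$
\end{theorem}

\begin{proof}
Rescale so that $\sigma=1$. Over $|t|\le K$, the maximum of $\rho(z-t)$ is $\rho((|z|-K)_+)$ and the minimum is $\rho(|z|+K)$. Their integrals in $z$ are $1+2\rho(0)K$ and $P(|\zeta|>K)$. The envelopes in $V_\infty(K)$ are products of these functions, and corollary~\ref{cor:general} applies.
\end{proof}

\subsection{Sampling with an error budget}

\begin{assumption}\label{assp:3}
In addition to assumption~\ref{assp:2}, $\rho$ is differentiable and $s=-\rho'/\rho$ is Lipschitz, with constant $M$.
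\end{assumption}

Gaussian, logistic and Student errors qualify. From now on, $c$, $C$ and $L_0$ are positive constants that depend only on $\rho$ and may change from line to line. Recall $D$ and $K_*$ from (\ref{eqn:D}). Our main result is the following.

\begin{theorem}\label{teo:main}
Take assumption~\ref{assp:3} and an atomless prior. Let $m\ge L\ge L_0$ and $b\ge0$. Let $K>0$ be such that $\eta=\sqrt m\,K/\sigma$ satisfies $be^L\le\eta\le1$, and put
$$
x=\frac{mK}{\sigma}\,D\Big(\frac1m\log\frac\eta b\Big).
$$
Then
$$
2\sinh\big((1-CL^{-1/3})x\big)\le\cN(K,b)\le2\sinh\big((1+CL^{-1/3})x\big).
$$
Given any $J\le L$ such tolerances, a single $b$-accurate sampler meets the upper bound at all of them.
\end{theorem}

\begin{proof}
Let $T=\log(\eta/b)\ge L$ and $\delta=L^{-1/3}$. By lemma~\ref{lem:D}, $x\ge c\eta\sqrt L$. So terms of order $\eta$ or $\eta^2$ are at most $C\delta x$. Lemma~\ref{lem:Vn} estimates $V_n(K)$ in terms of $x_n=(mK/\sigma)D(m^{-1}\log n)$.

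If $b=0$, then $x_n=x$ for all large $n$. Let $n\to\infty$ in lemma~\ref{lem:Vn}, and use corollary~\ref{cor:general} and part 1 of theorem~\ref{teo:upper}. Now suppose $b>0$.

For the lower bound take $n=\lfloor e^T\rfloor$. Then $nb\le\eta$, and $x_n\ge(1-1/L)x$ by lemma~\ref{lem:D}. Theorem~\ref{teo:lower} and lemma~\ref{lem:Vn} give
$$
\cN(K,b)\ge2\sinh\big((1-C\delta)x\big)-2\eta\ge2\sinh\big((1-C\delta)x-\eta\big),
$$
which is of the required form.

For the upper bound take, at each of the $J$ tolerances, $n=\lceil e^{(1+\delta)T}\rceil$. Then $x_n\le(1+2\delta)x$, so $V_n(K)\le2\sinh((1+C\delta)x)$. Since $(1+\delta)\sinh t\le\sinh((1+\delta)t)$ for $t\ge0$, the sampler in part 2 of theorem~\ref{teo:upper} has the required counts.

It remains to check its accuracy. We have $x\le\eta\sqrt{2IT}$ and $\eta\le1$, so $V_n(K)\le2\sinh(C\eta\sqrt T)\le\eta e^{C\sqrt T}$. Also $\delta T\ge L^{1/6}\sqrt T$. Hence, for $L_0$ large,
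$$
\frac{V_n(K)}n\le b\,e^{C\sqrt T-\delta T}\le b\,e^{-\delta T/2}\le b\,e^{-L^{2/3}/2}.
$$
The error is therefore at most $2L^{7/3}e^{-L^{2/3}/2}\,b\le b$.
\end{proof}

\begin{corollary}[Critical tolerance]\label{cor:critical}
Take assumption~\ref{assp:3} with $\rho$ fixed, and atomless priors. Let $m\to\infty$ and $b\to0$, where $b=0$ is allowed, and fix $x>0$.
\begin{enumerate}
\item $\cN(xK_*,b)\to2\sinh x$.
\item Fix $0\le\alpha<1$. For any sequence of $b$-accurate samplers, and any sequence of problems with $\|G_t-G\|\le\alpha t$ for all $t$ and $\theta$,
$$
\liminf P\big(N(xK_*)\ge1\big)\ge1-e^{-(1-\alpha)x}.
$$
\end{enumerate}
\end{corollary}

\begin{proof}
Let $K=xK_*$ and $H=\min\{m,\log(1/b)\}$, which tends to infinity. By lemma~\ref{lem:D}, $\eta$ is of order $H^{-1/2}$. So for $b>0$ we have $\log(\eta/b)=(1-o(1))\log(1/b)$. By lemma~\ref{lem:D} again, the quantity called $x$ in theorem~\ref{teo:main} tends to the present $x$. Part 1 follows on taking $L=H/2$.

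For part 2 take $n=\lfloor\eta/b\rfloor$, or $n=2^m$ if $b=0$. Then $(2n+1)b\to0$. Lemma~\ref{lem:Vn} gives $V_2(K')\to0$ and $W_n(K')\le e^{-(1-\alpha)x}+o(1)$ for $K'=(1-\alpha)K$. Apply part 2 of theorem~\ref{teo:lower}.
\end{proof}

\subsection{Remarks on Theorems \ref{teo:exact} and \ref{teo:main}}

\begin{itemize}
\item \textbf{What the EABF bound measures:} As $mK/\sigma\to0$, theorem~\ref{teo:exact} gives $\cN(K,0)\sim4\rho(0)mK/\sigma$. This is four times the bound of \citet{CCDFM}. Their proof allows the signs of the solver error to follow those of the residuals. A given error rarely does so, but an exact sampler has to allow for it.

\item \textbf{The transition at $2^{-m}$:} There are $2^m$ sign patterns, and a sampler with budget $b$ must allow for roughly $1/b$ of them. If $P(S=0)=0$, as for Gaussian noise, lemma~\ref{lem:D} shows that $K_*>\sigma/(2\rho(0)m)$ precisely when $b>2^{-m}$.

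\item \textbf{Distortion and rate:} Formula (\ref{eqn:D}) is the dual form of Shannon's distortion--rate function for describing the score $S$ by a sign $v$, with reward $Sv$. The proofs do not rely on this interpretation.
\end{itemize}

\subsection{Gaussian noise and other norms}

For Gaussian noise, correlated or not, we can evaluate $V_n$ for every norm.

\begin{theorem}\label{teo:gauss}
Let $\xi\sim N(0,\Sigma)$ with $\Sigma$ nonsingular, and let $\|\cdot\|$ be any norm. Put
$$
\eta^2=\max_{\|e\|\le K}e^T\Sigma^{-1}e,\qquad
w_n=\max_{\|e_1\|,\ldots,\|e_n\|\le K}E\max_k e_k^T\Sigma^{-1}\xi ,
$$
and $w_\infty=\sup_nw_n$. For $2\le n\le\infty$,
$$
2\sinh(w_n-\eta^2/2)\le V_n(K)\le2\sinh(w_n+\eta^2/2).
$$
\end{theorem}

\begin{proof}
Fix $e_1,\ldots,e_n$ and let $X=\max_ke_k^T\Sigma^{-1}\xi$. This is an $\eta$-Lipschitz function of a standard Gaussian vector. Jensen's inequality and Gaussian concentration \citep[theorem 5.5]{BLM} give
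$$
e^{\pm EX}\le Ee^{\pm X}\le e^{\pm EX+\eta^2/2}.
$$
The difference $\log(f_e/f)(y)-e^T\Sigma^{-1}y$ lies in $[-\eta^2/2,0]$, and $\xi$ is symmetric. So $\log\int\max_kf_{e_k}$ is within $\eta^2/2$ of $EX$, and $\log\int\min_kf_{e_k}$ is within $\eta^2/2$ of $-EX$. Subtract the two integrals and maximize over the $e_k$. The case $n=\infty$ follows by taking limits.
\end{proof}

\section{Examples}\label{sec:examples}

The priors are atomless in examples 1 to 4.

\bigskip\noindent
EXAMPLE 1: \emph{A fixed tolerance with Gaussian noise.} Suppose that a $b$-accurate sampler never goes finer than $K$. Theorem~\ref{teo:lower} with $n=2$ forces $V_2(K)\le4b$. For independent Gaussian errors and the maximum norm, $V_2(K)=2(2\Phi(\eta)-1)$ with $\eta=\sqrt mK/\sigma$. For $b<1/2$ it is therefore necessary that
$$
K\le\frac{\sigma}{\sqrt m}\,\Phi^{-1}\Big(\frac12+b\Big)\approx\frac{\sqrt{2\pi}\,b\,\sigma}{\sqrt m}.
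$$
Conversely, taking $\ell_1=u_1=f$ in the proof of theorem~\ref{teo:upper}, with no cap, produces the usual numerical posterior. By (\ref{eqn:wald}) its error is at most $\max_{\|e\|\le K}\|f_e-f\|_{L^1}\le\sqrt{2/\pi}\,\eta$. So the best fixed tolerance is of order $b\sigma/\sqrt m$.

For $m=10^4$ and $b=10^{-6}$, rule (\ref{eqn:rule}) asks for $K/\sigma\approx2.5\times10^{-10}$, and no fixed tolerance can exceed about $2.5\times10^{-8}$. In contrast, $K_*/\sigma\approx1.9\times10^{-3}$. For exact sampling, $K_*/\sigma\approx1.25\times10^{-4}$.

\bigskip\noindent
EXAMPLE 2: \emph{A fixed tolerance with nearly uniform noise.} For a uniform density $\rho$ and $e=(K,\ldots,K)$,
$$
\|f_e-f_{-e}\|_{L^1}=2-2\big(1-2\rho(0)K/\sigma\big)_+^m .
$$
This exceeds $4b$ if $\rho(0)mK/\sigma>-\frac12\log(1-2b)$. For fixed $m$, the strict inequality persists for smooth densities that satisfy assumption~\ref{assp:2} and are close to the uniform one in $L^1$ and at zero. So no fixed tolerance rule for this whole class can replace $b$ in (\ref{eqn:rule}) by more than $-\frac12\log(1-2b)$ and remain $b$-accurate. At $b=1/20$ this leaves room for less than 6\%, whatever $m$ is.

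\bigskip\noindent
EXAMPLE 3: \emph{The heat conductivity experiment.} In section 6.3 of \citet{CCDFM}, $m=30$, $\sigma=0.0005$, and (\ref{eqn:rule}) with $b=1/20$ gives $K\approx2.1\times10^{-6}$. For these values theorem~\ref{teo:exact} gives $\cN(K,0)\approx0.20$. If the error estimates are valid bounds, going beyond this tolerance at $0.20$ parameter values on average yields an exact draw. No exact sampler can guarantee fewer.

\bigskip\noindent
EXAMPLE 4: \emph{A better error estimate.} Let the noise be $N(0,\sigma^2)$, independently at $m$ ordered observation times. Suppose that the solver bounds its error in the norm
$$
\|e\|=|e_m|+\sum_{i<m}|e_{i+1}-e_i| .
$$
Summation by parts gives $\max_{\|e\|\le K}e^T\xi=K\max_k|\xi_1+\cdots+\xi_k|$. By Doob's inequality $w_\infty\le2\eta$, where $\eta=\sqrt mK/\sigma$. Theorem~\ref{teo:gauss} then gives $\cN(K,0)\le2\sinh(2\eta+\eta^2/2)$. With this error estimate, exact sampling is possible at tolerances of order $\sigma/\sqrt m$.

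\bigskip\noindent
EXAMPLE 5: \emph{Two hypotheses.} The FMs in the proof of theorem~\ref{teo:lower} oscillate in $\theta$, but this is not the source of the scale $K_*$. Take assumption~\ref{assp:3}, let $\pi$ be uniform on $\Theta=\{-1,1\}$, and require accuracy only for the maps $G(\theta)=\theta e$. Let $e_1,\ldots,e_n$ attain $W_n(K)$, and let all solvers return 0 for $t\ge K$. As before, let $\nu_y$ be the law of the output restricted to $N(K)=0$.

For $e=e_k$, (\ref{eqn:taylor}) gives $Z_k=\frac12(f_{e_k}+f_{-e_k})\ge e^{-M\eta^2/2}f$. Accuracy gives
$$
\int\sum_{\theta=\pm1}\big(Z_k\,\nu_y(\theta)-\tfrac12f_{\theta e_k}\big)_+\,dy\le b .
$$
For each $y$ and $\theta$, use the $k$ that minimizes $f_{\theta e_k}(y)$. On the problem $e=0$ we obtain
$$
P\big(N(K)=0\big)\le e^{M\eta^2/2}\big(W_n(K)+nb\big).
$$
At $K=xK_*$, with $n$ as in the proof of corollary~\ref{cor:critical}, this is at most $e^{-x}+o(1)$.

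\bigskip\noindent
EXAMPLE 6: \emph{The EABF itself.} The EABF is the TV distance between the numerical and the exact prior predictive laws. Consider any adaptive procedure that uses the solver to simulate a data vector, with a law within TV distance $b$ of $Z$ on every problem. Apply it to the constant maps $G\equiv e_k$, with $e_k$ and solvers as in example 5. The law $\nu$ of its output, restricted to $N(K)=0$, satisfies $\nu(B)\le\int_Bf_{e_k}\,dy+b$ for all $B$ and $k$. Partition $\R^m$ according to which $f_{e_k}$ is smallest. This gives $P(N(K)=0)\le W_n(K)+nb$. Under assumption~\ref{assp:3}, such a procedure must therefore also go finer than $xK_*$ with probability at least $1-e^{-x}-o(1)$ on these problems.

\section{Discussion}

For Gaussian noise and error bounds in the maximum norm, rule (\ref{eqn:rule}) can be improved in two steps. A fixed tolerance can be raised to order $b\sigma/\sqrt m$. Refinement on demand allows order $\sigma/\sqrt{m\min\{m,\log(1/b)\}}$, with the constant given by (\ref{eqn:D}). Theorem~\ref{teo:lower} shows that no third step is available from the error bound (\ref{eqn:solver}) alone.

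Further gains require more knowledge of the solver. Example 4 shows one kind of knowledge that helps. Unbiased random errors, an asymptotic expansion of the error, or a known modulus of continuity in $\theta$ may help too. In particular, the count $2\sinh x$ is minimax over continuous FMs, and we have not determined it for smooth classes. Nor have we treated unknown $\sigma$, or the total cost when coarse calls are charged.

\appendix

\section{Auxiliary lemmas}

Assumption~\ref{assp:3} holds throughout, and we rescale so that $\sigma=1$. Put
$$
\Lambda(\lambda)=E\log\cosh(\lambda S),\qquad
R(\lambda)=\lambda\Lambda'(\lambda)-\Lambda(\lambda),\qquad
\beta_0=P(S\ne0)\log2 .
$$
Write $\mathbf S=(s(y_1),\ldots,s(y_m))$. Taylor's theorem gives, for $\|e\|\le K$ and $\eta=\sqrt mK$,
\begin{equation}\label{eqn:taylor}
\Big|\log\frac{f_e(y)}{f(y)}-\mathbf S\cdot e\Big|\le\frac{M\eta^2}2 .
\end{equation}

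\begin{lemma}\label{lem:D}
The score $S$ is symmetric, $Ee^{tS}\le e^{Mt^2/2}$ for all $t$, and $E|S|=2\rho(0)$. Moreover:
\begin{enumerate}
\item $D$ is nondecreasing, and $D(t\beta)\ge tD(\beta)$ for $0\le t\le1$.
\item $D(\beta)\le2\rho(0)$, with equality if and only if $\beta\ge\beta_0$.
\item $c\sqrt{\min\{\beta,1\}}\le D(\beta)\le\sqrt{2I\beta}$, and $D(\beta)\sim\sqrt{2I\beta}$ as $\beta\to0$.
\item For $0<\beta<\beta_0$ there is $\lambda>0$ with $R(\lambda)=\beta$. It satisfies $\Lambda'(\lambda)\ge D(\beta)$ and $E\tanh^2(\lambda S)\le2\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $s$ is odd, so $S$ is symmetric. Integrating $\rho(z-t)\ge\rho(z)e^{ts(z)-Mt^2/2}$ in $z$ gives the exponential bound. By unimodality, $E|S|=\int|\rho'|=2\rho(0)$.

1. This follows from (\ref{eqn:D}) and $\Lambda\ge0$.

2. As $\lambda\to\infty$, $\Lambda(\lambda)-\lambda E|S|$ decreases to $-\beta_0$. So $(\beta+\Lambda(\lambda))/\lambda$ tends to $E|S|$, and it is at least $E|S|$ for all $\lambda$ if and only if $\beta\ge\beta_0$.

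3. The upper bound follows from $\Lambda(\lambda)\le I\lambda^2/2$. Let $\lambda_0=4\sqrt{\beta/I}$ and let $\beta\to0$. Since $\Lambda(\lambda)\sim I\lambda^2/2$ at zero, the infimum in (\ref{eqn:D}) over $\lambda\le\lambda_0$ is at least $(1-o(1))\sqrt{2I\beta}$. By convexity $\Lambda(\lambda)/\lambda$ is nondecreasing, so the infimum over $\lambda>\lambda_0$ is at least $\Lambda(\lambda_0)/\lambda_0\sim2\sqrt{I\beta}$. This proves the asymptotic formula. With monotonicity it also gives the lower bound.

4. We have $R(\lambda)=E\varphi(\lambda|S|)$, where $\varphi(t)=t\tanh t-\log\cosh t$ increases from 0 to $\log2$ on $[0,\infty)$. So $R$ is continuous and runs from 0 to $\beta_0$. If $R(\lambda)=\beta$, then $\Lambda'(\lambda)=(\beta+\Lambda(\lambda))/\lambda\ge D(\beta)$. Finally, $\varphi'(t)=t/\cosh^2t\ge\tanh t/\cosh^2t$ for $t\ge0$, so $\varphi(t)\ge\frac12\tanh^2t$.
\end{proof}

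The next lemma is a version of the source coding theorem and its converse \citep[see][chap. 10]{CT}. We need it uniformly in the rate $m^{-1}\log n$, including rates that tend to zero, so we give the proof.

\begin{lemma}\label{lem:Vn}
Let $\eta=\sqrt mK\le1$, $n\ge2$ and $x_n=mKD(m^{-1}\log n)$. Then
$$
V_n(K)\le2\sinh(x_n+C\eta^2),
$$
and in particular $V_2(K)\le C\eta$. If $L_n=\min\{m,\log n\}\ge L_0$, then also
\begin{align*}
V_n(K)&\ge2\sinh\big((1-CL_n^{-1/3})x_n\big),\\
W_n(K)&\le\exp\big(-(1-CL_n^{-1/3})x_n\big)+C\big(L_n^{-1/3}+\eta\big).
\end{align*}
\end{lemma}

\begin{proof}
Let $y\sim f$, so that $\mathbf S=(S_1,\ldots,S_m)$ has independent coordinates distributed as $S$. Given $e_1,\ldots,e_n$ of norm at most $K$, put $X^\pm=\max_k(\pm\mathbf S\cdot e_k)$. By symmetry $X^+$ and $X^-$ have the same law.

\emph{Upper bound.} Let $\lambda\ge K$. Given $|S_1|,\ldots,|S_m|$, the signs of the nonzero $S_i$ are independent and uniform. So the conditional expectation of $e^{\lambda X^+/K}$ is at most $n\prod_i\cosh(\lambda S_i)$. By the conditional Jensen inequality,
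$$
Ee^{X^+}\le n^{K/\lambda}\big(Ee^{KY}\big)^m,\qquad Y=\lambda^{-1}\log\cosh(\lambda S).
$$
Since $0\le Y\le|S|$ and $K\le1$, we have $Ee^{KY}\le1+KEY+\frac12K^2E[S^2e^{|S|}]$. Hence
$$
\log Ee^{X^+}\le\frac K\lambda\big(\log n+m\Lambda(\lambda)\big)+C\eta^2 .
$$
With a larger $C$ this also holds for $\lambda<K$: use the bound at $\lambda=K$ and $m\Lambda(K)\le I\eta^2/2$. Optimizing over $\lambda$ gives $\log Ee^{X^+}\le x_n+C\eta^2$. By (\ref{eqn:taylor}) and Jensen's inequality,
$$
\int\max_kf_{e_k}\,dy\le e^{M\eta^2/2}Ee^{X^+},\qquad
\int\min_kf_{e_k}\,dy\ge\frac{e^{-M\eta^2/2}}{Ee^{X^-}} .
$$
Subtracting proves the upper bound. The bound on $V_2(K)$ follows from $x_2\le C\eta$.

\emph{A change of measure.} Let $L'=\min\{\log n,m\beta_0\}$, so that $\beta_0L_n\le L'\le m$. Put $\delta=(L')^{-1/3}$ and $d=D(L'/m)$. By lemma~\ref{lem:D}, $x_n=mKd$ and $md^2\ge cL'$. Choose $\lambda$ with $mR(\lambda)=(1-2\delta)L'$. Then $\Lambda'(\lambda)\ge(1-2\delta)d$.

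Let $v$ be uniform on $\{-1,1\}^m$ and independent of $\mathbf S$. Let $\widetilde P$ have density $e^{\imath}$ with respect to the law of $(\mathbf S,v)$, where
$$
\imath=\sum_i\log\big(1+v_i\tanh(\lambda S_i)\big)=\lambda\,\mathbf S\cdot v-\sum_i\log\cosh(\lambda S_i).
$$
Under $\widetilde P$ the pairs $(S_i,v_i)$ are independent, and $\mathbf S$ keeps its law. The sum $\mathbf S\cdot v$ has mean $m\Lambda'(\lambda)$ and variance at most $mI$. The sum $\imath$ has mean $mR(\lambda)$. Since $w\log^2w\le(w-1)^2$ for $w>0$, its variance is at most $mE\tanh^2(\lambda S)\le2L'$. Put
$$
h=(1-3\delta)md,\qquad\mathcal A=\{\imath\le(1-\delta)L',\ \mathbf S\cdot v\ge h\}.
$$
Chebyshev's inequality gives
$$
\widetilde P(\mathcal A^c)\le\frac2{\delta^2L'}+\frac I{\delta^2md^2}\le C\delta .
$$

\emph{Random coding.} Let $p=\widetilde P(\mathcal A\mid\mathbf S)$. Given $\mathbf S$, a uniform $v$ satisfies $\mathbf S\cdot v\ge h$ with probability at least $p\,e^{-(1-\delta)L'}$. Draw $n\ge e^{L'}$ independent uniform sign vectors. The conditional probability that none of them satisfies this inequality is at most
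$$
\exp\big(-p\,e^{\delta L'}\big)\le1-p+\exp\big(-e^{\delta L'}\big),
$$
by convexity in $p$. The expectation of the right hand side is at most $C\delta$. So there are fixed $e_1,\ldots,e_n\in\{-K,K\}^m$ with $P(X^\pm<Kh)\le C\delta$.

Put $a=Kh-M\eta^2/2$. Since $\eta^2\le\eta\le Cx_n/\sqrt{L'}$, we have $a\ge(1-C\delta)x_n\ge0$. By (\ref{eqn:taylor}), $\max_kf_{e_k}\ge e^af$ where $X^+\ge Kh$, and $\min_kf_{e_k}\le e^{-a}f$ where $X^-\ge Kh$. Therefore
$$
V_n(K)\ge(1-C\delta)\,2\sinh a\ge2\sinh\big((1-C\delta)a\big),
$$
by the convexity of $\sinh$ on $[0,\infty)$. Finally, on $\{X^-<Kh\}$ we bound $\min_kf_{e_k}$ by $f_{e_1}$. Its integral over that set is at most $C\delta+\frac12V_2(K)$. Hence $W_n(K)\le e^{-a}+C(\delta+\eta)$.
\end{proof}

\end{document}
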